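\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\F{\mathbb F}
\def\G{\mathbb G}
\def\one{\mathbf 1}
\def\bPi{\overline\Pi}
\def\drift{\mathsf d}
\def\eps{\varepsilon}

\title{Semi-Markov processes with an instantaneous state:\\ when can they be driven by a Wiener--Poisson noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

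\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent The control of semi-Markov processes by backward stochastic differential equations rests on a weak formulation. We ask when a strong formulation exists at all, the driving Wiener--Poisson noise and the equation being arbitrary. We consider a finite set $K$ of states, joined through one instantaneous state, with hazard rates $\lambda_x$ that are not integrable at age zero. Set $J_x=\lim_{\delta\downarrow0}\int_0^1(\lambda_x(s+\delta)-\lambda_x(s))^+ds$. Suppose either that the rates are nonincreasing near zero, or that these limits exist and $\sum_xe^{J_x}\neq2$. We prove that the process can be driven by a noise if and only if $\sum_xe^{J_x}\le2$ and an explicit integral diverges for every state. The usual Poisson thinning equation then has a pathwise unique strong solution with the prescribed law. For general rates the conditions are necessary with lower limits, even if an equivalent change of probability is allowed, and sufficient with suprema over small ages. In particular the age process of a single driftless subordinator has a threshold at $J=\log2$. In the cases decided by the criterion, and for controls that perturb the rates boundedly, either every feedback control has a strong formulation or no control has one.
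\end{abstract}

\section{Introduction}

The purpose of this paper is to determine when a semi-Markov process, controlled or not, can be written as a nonanticipating function of Brownian motions and a Poisson random measure.

The question comes from the work of Bandini and Confortola \cite{BaCo}. They describe a semi-Markov process by its state $X$ and its age $a$, control its jump intensity through a change of probability, and solve the control problem by a backward stochastic differential equation (BSDE) driven by the jumps of the process itself. They contrast this equation with the BSDEs driven by a Wiener process and a Poisson measure, as in \cite{TaLi}, \cite{BaBuPa}, and with those that reduce to that case by a Girsanov transformation. Related equations are studied in \cite{CoFu}, \cite{CFJ}, \cite{Ban}.

The hazard rate in \cite{BaCo} is bounded. On a standard Borel state space the process can then be built jump after jump by thinning a Poisson measure, so it does live in a Poisson filtration; see \cite{BrMa} for this embedding and \cite{HMR} for its use in martingale representation. The construction breaks down when the jumps accumulate. This happens in the long-horizon scaling limits of processes with heavy-tailed holding times, whose hazard rate is $\alpha/a$ with $0<\alpha<1$, see \cite{Lam}, \cite{MeSt}. We show that for such singular rates the weak formulation may be the only one available, and we locate the boundary.

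Our framework is the following. The process has a finite set $K$ of ordinary states and an instantaneous state $o$, to which it returns after each sojourn. A sojourn in $x$ which has reached the age $a$ ends at rate $\lambda_x(a)$, where $\int_{0}^1\lambda_x=\infty$. Per unit of local time at $o$, sojourns in $x$ longer than $a$ occur at rate
\[
\bPi_x(a)=c_x\exp\Big(-\int_1^a\lambda_x(s)\,ds\Big),
\]
and the time spent at $o$ is $\drift\ge0$. We say that the process is \emph{driven by a noise} if some Wiener--Poisson filtration carries a copy of $(X,a)$ which is Markov with respect to that filtration. No particular equation is prescribed.

The answer involves two conditions. The first one says that no state is negligible at small time scales:
\begin{equation}\label{intro_B}
\int_0^1\frac{a\,\lambda_x(a)\,\bPi_x(a)}{\drift+\sum_{y\in K}\int_0^a\bPi_y(s)\,ds}\,da=\infty\qquad\text{for every }x\in K.
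\end{equation}
The second one limits both the number of states and the extent to which the rates may increase with age:
\begin{equation}\label{intro_J}
\sum_{x\in K}e^{J_x}\le2,\qquad J_x=\lim_{\delta\downarrow0}\int_0^1\big(\lambda_x(s+\delta)-\lambda_x(s)\big)^+ds.
\end{equation}

In Section \ref{sec_nec} we prove that both conditions are necessary, with a lower limit in the definition of $J_x$, even if the noise is Wiener--Poisson only under an equivalent probability (Theorem \ref{thm_nec}). The constant $2$ has a simple origin. Perturb the noise slightly, and compare the sojourns of the two resulting processes that straddle a fixed time. With high probability they are in the same state, but they never start together, so each of them is the older one half of the time. On the other hand, when a long sojourn in $x$ begins, a slightly older sojourn in $x$ survives along with it with probability at most about $e^{-J_x}$. Hence the perturbed process must be in state $x$ during a fraction at least $e^{J_x}/2$ of the local time of the original one. These fractions add up to at most one.

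In Section \ref{sec_suf} we prove a converse (Theorem \ref{thm_suf}). If \eqref{intro_B} holds, and \eqref{intro_J} holds with a supremum over small ages in place of the limit, then the thinning equation has a pathwise unique strong solution with the prescribed law. The two theorems give an exact criterion in two cases (Corollary \ref{cor_exact}): when the rates are nonincreasing near zero, and when the limits $J_x$ exist and $\sum_xe^{J_x}\ne2$. For example, two states with rates $\alpha_1/a$ and $\alpha_2/a$, and $\drift=0$, are driven by a noise if and only if $\alpha_1=\alpha_2$. One state with $\drift=0$ is driven by a noise if $J<\log2$ and is not if $J>\log2$, and both cases occur. Our conditions leave a gap for some nonmonotone rates, namely when $\sum_xe^{J_x}$ equals $2$ or when the lower and upper limits place it on different sides of $2$. We do not decide these cases in general.

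In Section \ref{sec_con} we return to the intensity control problem, with bounded perturbations of the rates. Under the sufficient conditions every feedback control has a strong formulation. If a necessary condition fails, no control has one (Theorem \ref{thm_con}).

The use of correlated copies of the noise is due to Tsirelson \cite{Tsi}, who showed that Walsh's Brownian motion with three rays cannot be driven by a Brownian motion. The role of the separation of last zeros appears there and in Barlow, \'Emery, Knight, Song and Yor \cite{BEKSY}. Warren \cite{War} applied the method to sticky Brownian motion. The consequences $|K|\le2$ and $\drift=0$ of our conditions are counterparts of these results for noises with jumps. The obstructions measured by $J_x$ and by \eqref{intro_B} are of another kind, since they occur with one or two states and without stickiness.

On the positive side, the case of one state with $\lambda(a)=\alpha/a$ and $\drift=0$ is contained in Theorem 2.2 of D\"oring and Barczy \cite{DoBa} on self-similar Markov processes. For diffusions, the closest results are the pathwise uniqueness theorems of Harrison and Shepp \cite{HaSh} and of Bass, Burdzy and Chen \cite{BBC}, and Barlow's examples \cite{Bar} in which an oscillating coefficient destroys strong existence for a given equation. Our Lemma \ref{lem_chase} plays the part of the ``chasing'' property of \cite{BBC}, with a different proof. An integral of the form \eqref{intro_B} was introduced by Erickson \cite{Eri} for random walks with undefined mean, and it decides the regularity of a half-line for L\'evy processes of bounded variation \cite{Ber97}. As a by-product, we answer Problem 1 of \cite{BBC} in the negative with a nonnegative coefficient, see Remark \ref{rem_BBC}.

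\section{Notation, preliminaries and standing assumptions}\label{sec_not}

All filtrations satisfy the usual conditions, and we refer to \cite{DeMe} for the general theory of processes. A filtration $\F$ is \emph{immersed} in a larger filtration $\G$ if every $\F$-martingale is a $\G$-martingale, see \cite{BrYo}. Immersion is transitive, and it is preserved by an equivalent change of probability with $\mathcal F_\infty$-measurable density. Under immersion, the optional and dual optional projections of $\mathcal F_\infty$-measurable processes are the same in the two filtrations.

\subsection{Semi-Markov processes with an instantaneous state}

The following assumption is in force throughout the paper.

\begin{hypothesis}\label{hyp}
\begin{itemize}
\item[(i)] $K$ is a finite nonempty set, $o\notin K$, and $\drift\ge0$.
\item[(ii)] For every $x\in K$ we are given $c_x>0$ and a locally bounded Borel function $\lambda_x:(0,\infty)\to[0,\infty)$.
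\item[(iii)] The functions $\bPi_x(a)=c_x\exp(-\int_1^a\lambda_x(s)\,ds)$ satisfy $\bPi_x(0+)=\infty$ and $\int_0^1\bPi_x(a)\,da<\infty$.
\end{itemize}
\end{hypothesis}

Let $\Pi_x$ be the measure on $(0,\infty]$ with $\Pi_x((a,\infty])=\bPi_x(a)$, and put
\[
m(a)=\drift+\sum_{x\in K}\int_0^a\bPi_x(s)\,ds.
\]
Take a Poisson point process of triples $(\ell,x,\zeta)$ in $(0,\infty)\times K\times(0,\infty]$ with intensity $d\ell\,\Pi_x(d\zeta)$. Let $\sigma_\ell$ be the sum of $\drift\ell$ and of the lengths $\zeta$ of the points with first coordinate at most $\ell$. Each point $(\ell,x,\zeta)$ with $\sigma_{\ell-}<\infty$ defines a \emph{sojourn} $(\sigma_{\ell-},\sigma_\ell)$, on which we set $X_t=x$ and $a_t=t-\sigma_{\ell-}$. On the closed set $\Gamma$ of the remaining times we set $X_t=o$ and $a_t=0$.

The process $\xi=(X,a)$ takes values in the space $S$ made of $|K|$ half-lines glued at their origin, which we also call $o$. It is c\`adl\`ag, it jumps only at the ends of the sojourns, and it is a strong Markov process, see \cite{Mai74}. We write $\lambda(x,a)=\lambda_x(a)$ and $\lambda(o)=0$. We denote by $G_x$ the set of starting times of the sojourns in $x$, and by $\zeta_g$ the length of the sojourn starting at $g$.

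The local time $A_t=\inf\{\ell:\sigma_\ell>t\}$ is continuous and adapted to the filtration of $\xi$, and $\Gamma\cap[0,t]$ has Lebesgue measure $\drift A_t$. The function $U(t)=\E A_t$ is continuous, and positive for $t>0$. Truncating the jumps of $\sigma$ at level $t$ and using Wald's identity gives
\begin{equation}\label{Ubound}
U(t)\le 2t/m(t).
\end{equation}

\begin{definition}
A \emph{realization} on a filtered space $(\Omega,\G,\Q)$ is an adapted process with the law of $\xi$ whose natural filtration is immersed in $\G$. Equivalently, it has the law of $\xi$ and is Markov with respect to $\G$. Realizations on a bounded interval $[0,T]$ are defined in the same way.
\end{definition}

A realization has the following properties, where $\tau$ is a $\G$-stopping time and $s>0$.
\begin{itemize}
\item[(P1)] On $\{\xi_\tau=(x,a)\}$ the current sojourn lasts beyond $\tau+s$ with $\mathcal G_\tau$-conditional probability $\bPi_x(a+s)/\bPi_x(a)$. The jumps of $\xi$ have intensity $\lambda(\xi_{t-})$.
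\item[(P2)] $\E[A_{\tau+s}-A_\tau\,|\,\mathcal G_\tau]\le U(s)$ on $\{\tau<\infty\}$.
\item[(P3)] Almost surely $\tau\notin G_x$. For all optional processes $H\ge0$ and $\theta>0$,
\[
\E\sum_{g\in G_x}H_g\one_{\{\zeta_g>\theta_g\}}=\E\int_0^\infty H_t\,\bPi_x(\theta_t)\,dA_t.
\]
\end{itemize}
In the natural filtration these follow from the strong Markov property and the exit formula of excursion theory, see \cite{Mai75} and \cite[Chapter IV]{Ber96}. They identify optional or dual optional projections, so they pass to $\G$ by immersion. In (P3) one first takes $\theta$ constant, and then approximates $\theta$ from above by processes with countably many values.

We will often use the processes
\[
R^x_t=\one_{\{X_t=x\}}/\bPi_x(a_t),
\]
set equal to $0$ on $\Gamma$. For a fixed $T>0$, let $L=T-a_T$ be the last point of $\Gamma\cap[0,T]$. Then (P3) with $\theta_t=T-t$ gives, for optional $H\ge0$,
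\begin{equation}\label{lastexit}
\E[R_T^x\,H_L]=\E\int_0^TH_t\,dA_t,\qquad\text{and in particular}\quad\E R_T^x=U(T).
\end{equation}

\subsection{Noises and the thinning equation}

A \emph{Wiener--Poisson filtration} is the augmented natural filtration of a pair $(W,N)$. Here $W$ is an at most countable family of independent Brownian motions, and $N$ is an independent Poisson random measure with intensity $dt\,\mu(de)$, where $\mu$ is a $\sigma$-finite measure on a standard Borel space. Either component may be absent.

\begin{definition}\label{def_driven}
The semi-Markov process is \emph{driven by a noise} if there is a realization on a space $(\Omega,\F,\P)$ on which $\F$ is a Wiener--Poisson filtration. It is \emph{driven by a noise up to a change of probability} if, for some such space, some $T>0$ and some probability $\Q$ equivalent to $\P$ on $\mathcal F_T$, there is a realization on $[0,T]$ on $(\Omega,\F,\Q)$.
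\end{definition}

The natural candidate for a driving equation is obtained by thinning. Let $N$ be a $\G$-Poisson measure on $(0,\infty)\times K\times(0,\infty)$, with intensity $dt\,dz$ for each $x\in K$. A \emph{solution of the thinning equation} is a realization $\xi$ such that, almost surely, at every time $t$ with $\xi_{t-}=(x,a)\neq o$,
\begin{equation}\label{thinning}
\xi\text{ jumps at time }t\iff N\big(\{t\}\times\{x\}\times(0,\lambda_x(a)]\big)=1.
\end{equation}
The constants $c_x$ and $\drift$ do not appear in \eqref{thinning}; they enter through the law of the solution. A solution is \emph{strong} if it is adapted to the filtration of $N$. \emph{Pathwise uniqueness} means that two solutions on the same filtered space, with the same $N$, are indistinguishable.

\subsection{The two conditions}

The \emph{balance condition} is \eqref{intro_B}, that is,
\begin{equation}\label{B}
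\int_{(0,1]}\frac{a}{m(a)}\,\Pi_x(da)=\infty\qquad\text{for every }x\in K.\tag{B}
\end{equation}
For $\delta,\theta,\eta>0$ we define
\[
J_x(\delta,\theta)=\int_0^\theta\big(\lambda_x(s+\delta)-\lambda_x(s)\big)^+ds,\qquad
\underline J_x=\liminf_{\delta\downarrow0}J_x(\delta,\theta),\qquad
J_x^\eta=\sup_{0<\delta\le\eta}J_x(\delta,\eta).
\]
Translations are continuous in $L^1$, so $\underline J_x$ does not depend on $\theta$. For the same reason $J_x^\eta$ decreases to $\limsup_{\delta\downarrow0}J_x(\delta,\theta)$ as $\eta\downarrow0$. When the limit exists in $[0,\infty]$ we denote it by $J_x$.

\begin{remark}\label{rem_B}
Condition \eqref{B} implies $\drift=0$, because $\int_{(0,1]}a\,\Pi_x(da)<\infty$. If $K=\{x\}$ the converse holds. Indeed, when $\drift=0$ the integral over $(0,\eps]$ is at least $1-\eps\bPi_x(\eps)/m(\eps)$. If it were finite we would have $m(a)\sim a\bPi_x(a)$ as $a\downarrow0$, and then $\int_0^1\lambda_x<\infty$, contrary to Hypothesis \ref{hyp}.
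\end{remark}

\section{Necessary conditions}\label{sec_nec}

In this section we suppose that the process is driven by a noise up to a change of probability. We fix $(\Omega,\F,\P)$, $T$, $\Q$ and $\xi$ as in Definition \ref{def_driven}. We let $Z$ be the density process of $\Q$ with respect to $\P$, and we put $b=\max_x1/\bPi_x(T)$, so that $R^x\le b$ on $[0,T]$. All processes are considered on $[0,T]$.

\subsection{Correlated copies}

For $\rho\in(0,1)$ we enlarge the space and define a second noise $(W',N')$. We set $W'=\rho W+\sqrt{1-\rho^2}\,\widetilde W$, where $\widetilde W$ is an independent copy of $W$. To obtain $N'$ we keep each atom of $N$ independently with probability $\rho$, and add an independent Poisson measure with intensity $(1-\rho)\,dt\,\mu(de)$. If $F$ is a functional of $(W,N)$, then $F'$ denotes the same functional of $(W',N')$.

The two noises are exchangeable under $\P$. They have jointly independent increments, so their filtrations are immersed in the filtration $\G$ that they generate together. If $F\in L^2$ has chaos kernels $f_n$, Mehler's formula (see \cite{Nua}, \cite{LaPe}) gives
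\begin{equation}\label{mehler}
\E_\P[FF']=\sum_{n\ge0}\rho^n\,n!\,\|f_n\|^2.
\end{equation}
It follows that $\E_\P|F-F'|\to0$ as $\rho\uparrow1$, for every integrable $F$.

On the enlarged space we put $\Q=Z_T\cdot\P$ and $\Q'=Z_T'\cdot\P$. Then $\xi$ is a realization on $(\G,\Q)$, and $\xi'$ is a realization on $(\G,\Q')$. Moreover
\[
\Delta:=\E_\P|Z_T-Z_T'|\longrightarrow0\qquad\text{as }\rho\uparrow1.
\]

We first show that the last visits to $o$ of the two copies are different. For Brownian noise this is a step of \cite{Tsi} and \cite{BEKSY}. The proof below uses only the chaos expansion.

\begin{lemma}\label{lem_sep}
For every $\rho\in(0,1)$ we have $\P(L=L'<T)=0$.
\end{lemma}

\begin{proof}
We work under $\P$. For $u\le T$ let $\gamma_u=u-a_u$, and let
\[
\pi^u_s=\P\big(\Gamma\cap(s,u]=\emptyset\,\big|\,\mathcal F_s\big),\qquad s\le u,
\]
be the optional projection of $\one_{\{\gamma_u\le s\}}$. It is c\`adl\`ag in $s$. On the optional set $\Gamma\cap[0,u]$ we have $\one_{\{\gamma_u\le s\}}=\one_{\{\gamma_u=s\}}$. The optional projection of the last process is the jump process of the dual optional projection of $\one_{\{\gamma_u\le s\}}$, so it vanishes outside countably many graphs of stopping times. By (P3), $L$ avoids stopping times on $\{L<T\}$. Hence $\pi^u_L=0$ almost surely on $\{L<u\}$.

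On $\{L<T\}$ let $L_n$ be the smallest multiple of $T2^{-n}$ strictly larger than $L$. By right continuity, $\pi^{L_p}_{L_n}\to0$ as $n\to\infty$, for every $p$. Given $k\ge1$ and $\eps>0$, we can therefore choose $n_0<n_1<\dots<n_k$ such that
\[
\sum_{i=1}^k\E_\P\Big[\pi^{L_{n_{i-1}}}_{L_{n_i}};\,L<T\Big]\le\eps.
\]
Partition $\{L<T\}$ according to the value of $L_{n_k}$. On a cell $B$ the times $t_i=L_{n_i}$ are constant, and the intervals $I_i=(t_i,t_{i-1}]$ are disjoint. Let $E_i$ be the conditional expectation given the noise outside $I_i$. It restricts the chaos kernels to the configurations having no time in $I_i$. A configuration of fewer than $k$ times misses some $I_i$, so \eqref{mehler} gives
\[
\P(B\cap B')\le\rho^k\,\P(B)+\sum_{i=1}^k\E_\P[\one_B\,E_i\one_B].
\]
The cell $B$ is contained in the event $C_i=\{\Gamma\cap I_i=\emptyset\}$, which belongs to $\mathcal F_{t_{i-1}}$. Thus $E_i\one_B\le E_i\one_{C_i}=\pi^{t_{i-1}}_{t_i}$. Summing over the cells, we obtain $\P(L=L'<T)\le\rho^k+\eps$, where $k$ and $\eps$ are arbitrary.
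\end{proof}

For $x\in K$ and $\eta>0$ consider the event that both processes are in $x$ at time $T$, the second one being slightly older:
\[
\Omega_{x,\eta}=\{X_T=X_T'=x,\ 0<L-L'\le\eta\}.
\]

\begin{lemma}\label{lem_half}
For all $x\in K$ and $\eta>0$,
\begin{equation}\label{half}
\liminf_{\rho\uparrow1}\E_\Q[R_T^x;\,\Omega_{x,\eta}]\ge\tfrac12U(T).
\end{equation}
\end{lemma}

\begin{proof}
Let $F=Z_TR_T^x$, so that $\E_\P F=U(T)$. The variable $F\wedge F'$ vanishes unless $X_T=X_T'=x$, and in that case $L\ne L'$ by Lemma \ref{lem_sep}. By exchangeability,
\[
\E_\P[F\wedge F';\,L'<L]=\tfrac12\E_\P[F\wedge F']\longrightarrow\tfrac12U(T).
\]
Since $L-L'\to0$ in probability, we also have $\E_\P[F;\,L-L'>\eta]\to0$.
\end{proof}

Both necessary conditions follow from upper bounds on the left side of \eqref{half}.

\subsection{The balance condition}

\begin{proposition}\label{prop_B}
Condition \eqref{B} holds.
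\end{proposition}

\begin{proof}
The density process of $\Q$ with respect to $\Q'$ is $Z/Z'$. Let $\tau$ be the first time at which it exceeds $2$. Then $\Q(\tau\le T)\ge2\Q'(\tau\le T)$, and so $\Q(\tau\le T)\le2\Delta$. By \eqref{lastexit},
\begin{equation}\label{B1}
\E_\Q[R_T^x;\,\Omega_{x,\eta}]\le2b\Delta+\E_\Q\int_0^T\one_{\{X_t'=x,\ a_t'\le\eta,\ t<\tau\}}\,dA_t.
\end{equation}
Choose $\eta=s_0>s_1>\cdots$ with $U(s_k)=2^{-k}U(\eta)$; then $s_k\downarrow0$. A time $t$ with $X_t'=x$ and $s_{k+1}<a_t'\le s_k$ follows a visit of $\xi'$ to $(x,s_{k+1})$ by at most $s_k$. These visits are stopping times. By (P3), their expected number under $\Q'$ is at most $U(T)\bPi_x(s_{k+1})$. Under $\Q$, the expected number of those before $\tau$ is at most twice as large. By (P2), the last term of \eqref{B1} is therefore at most
\[
2U(T)\sum_{k\ge0}\bPi_x(s_{k+1})U(s_k)=8U(T)\sum_{k\ge0}\bPi_x(s_{k+1})\big(U(s_{k+1})-U(s_{k+2})\big)\le8U(T)\int_0^\eta\bPi_x\,dU.
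\]
Now \eqref{half} gives $\int_0^\eta\bPi_x\,dU\ge1/16$ for every $\eta>0$, so this integral diverges. Hence
\[
\int_{(0,1]}U(a)\,\Pi_x(da)=\int_0^1\big(\bPi_x(s)-\bPi_x(1)\big)\,dU(s)=\infty,
\]
and \eqref{B} follows from \eqref{Ubound}.
\end{proof}

\subsection{The condition on the increase of the rates}

Under $\Q'$ the jumps of $\xi'$ have intensity $\lambda(\xi'_{t-})$. By Girsanov's theorem for random measures \cite[III.3.17]{JaSh}, they have a predictable intensity $\hat\lambda_t$ under $\Q$. The difference of the two intensities need not be integrable over $[0,T]$, but it is small over the last sojourn. Put
\[
D=\int_{L'}^T|\hat\lambda_t-\lambda(\xi_t')|\,dt.
\]

\begin{lemma}\label{lem_D}
For all $x\in K$ and $\eta,\eps>0$ we have $\E_\Q[R_T^x;\,\Omega_{x,\eta},\ D>\eps]\to0$ as $\rho\uparrow1$.
\end{lemma}

\begin{proof}
Write $R'$ for $(R^x)'$, let $n'$ be the counting measure of the jumps of $\xi'$, and set
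\[
V_t=\int_0^tR_s'\,|\hat\lambda_s-\lambda(\xi_s')|\,ds.
\]
We first show that $V_T\to0$ in probability. For $k\ge1$ define
\[
M_t=\int_0^t\one_{\{a'_{s-}>1/k\}}\,R'_{s-}\,\operatorname{sgn}\big(\hat\lambda_s-\lambda(\xi'_{s-})\big)\,\big(n'(ds)-\lambda(\xi'_{s-})\,ds\big).
\]
This process has at most $kT$ jumps, each of size at most $b$. Under $\Q'$ it is a martingale, and \eqref{lastexit} gives
\[
\E_{\Q'}M_T^2\le\E_{\Q'}\int_0^T(R_s')^2\lambda(\xi_s')\,ds\le U(T)\int_0^T\frac{\lambda_x(a)}{\bPi_x(a)}\,da\le b\,U(T).
\]
Under $\Q$ its compensator is $V^k_t=\int_0^t\one_{\{a_s'>1/k\}}dV_s$. For $c>0$ let $\tau$ be the first time at which $|M|>c$. Then
\[
\E_\Q V^k_{\tau\wedge T}=\E_\Q M_{\tau\wedge T}-\E_{\Q'}M_{\tau\wedge T}\le(c+b)\Delta,\qquad
\Q(\tau\le T)\le\Delta+b\,U(T)/c^2.
\]
These bounds do not depend on $k$. For $\kappa>0$ we obtain
\[
\Q(V_T>\kappa)\le(c+b)\Delta/\kappa+\Delta+b\,U(T)/c^2.
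\]
Letting $\rho\uparrow1$ and then $c\to\infty$, we see that $V_T\to0$ in probability under $\Q$, and hence under $\Q'$.

By (P1), $\E_{\Q'}[R_T'\one_{\{L'<s\}}\,|\,\mathcal G_s]=R_s'$. Therefore
\[
\E_{\Q'}[R_T'D;\,V_T\le\kappa]\le\E_{\Q'}\int_0^T\one_{\{V_s\le\kappa\}}\,dV_s\le\kappa.
\]
Thus $R_T'D\to0$ in probability under both measures. On $\Omega_{x,\eta}\cap\{D>\eps\}$ we have $R_T^x\le R_T'\le\min(b,R_T'D/\eps)$, and the result follows.
\end{proof}

\begin{lemma}\label{lem_upper}
Let $x\in K$, $\theta\in(0,T)$ and $\eta,\eps>0$. Let $j$ be a real number such that $J_x(\delta,\theta)\ge j$ for all $\delta\in(0,\eta]$. Then
\begin{equation}\label{upper}
\E_\Q[R_T^x;\,\Omega_{x,\eta},\ L\le T-\theta,\ D\le\eps]\le e^{\eps-j}\,\E_\Q\int_0^T\one_{\{X_t'=x\}}\,dA_t.
\end{equation}
\end{lemma}

\begin{proof}
We work under $\Q$ and fix $s\in(0,\theta)$. The times $\tau=g+s$, for $g\in G_x$ with $\zeta_g>s$, are the successive visits of $\xi$ to $(x,s)$, so they are stopping times. Consider one of them, on the $\mathcal G_\tau$-measurable event that $g\le T-\theta$ and $\xi'_\tau=(x,\delta+s)$ for some $\delta\in(0,\eta]$. On this event $\xi'_g=(x,\delta)$.

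Let $\tau^*$ be the first time after $\tau$ at which one of the two processes jumps. The counting process of $\tau^*$ dominates the counting process of the jumps of each of them in $(\tau,\tau^*]$. Its intensity is therefore at least $\lambda(\xi_{t-})\vee\hat\lambda_t$, and
\[
\one_{\{t<\tau^*\}}\exp\int_\tau^t\lambda(\xi_u)\vee\hat\lambda_u\,du,\qquad t\ge\tau,
\]
is a supermartingale. On $\{\tau^*>T,\ D\le\eps\}$ the exponent at time $T$ is at least
\[
\int_s^{T-g}\lambda_x(w)\vee\lambda_x(w+\delta)\,dw-\eps\ \ge\ \int_s^{T-g}\lambda_x(w)\,dw+j-J_x(\delta,s)-\eps.
\]
Together with (P1), this gives
\[
\Q(\tau^*>T,\ D\le\eps\,|\,\mathcal G_\tau)\le\frac{\bPi_x(T-g)}{\bPi_x(s)}\,\min\big(1,e^{\eps-j+J_x(\delta,s)}\big).
\]
Divide by $\bPi_x(T-g)$, sum over the visits and use (P3). The left side of \eqref{upper} is at most
\[
\E_\Q\int_0^T\one_{\{X_t'=x\}}\min\big(1,e^{\eps-j+J_x(a_t',s)}\big)\,dA_t.
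\]
Since $J_x(\delta,s)\le\int_\delta^{\delta+s}\lambda_x\to0$ as $s\downarrow0$, we conclude by dominated convergence.
\end{proof}

We can now prove the main result of the section.

\begin{theorem}\label{thm_nec}
Assume Hypothesis \ref{hyp}. If the semi-Markov process is driven by a noise up to a change of probability, then \eqref{B} holds and
\begin{equation}\label{Jnec}
\sum_{x\in K}e^{\underline J_x}\le2.
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{B} is Proposition \ref{prop_B}. Take real numbers $j_x<\underline J_x$, and fix $\theta\in(0,T)$ and $\eps>0$. Choose $\eta$ such that $J_x(\delta,\theta)\ge j_x$ for all $x$ and all $\delta\le\eta$. By \eqref{lastexit}, $\E_\Q[R_T^x;\,L>T-\theta]=U(T)-U(T-\theta)$. Lemmas \ref{lem_half}, \ref{lem_D} and \ref{lem_upper} then give, as $\rho\uparrow1$,
\[
e^{j_x}\Big(U(T-\theta)-\tfrac12U(T)\Big)\le e^{\eps}\,\E_\Q\int_0^T\one_{\{X_t'=x\}}\,dA_t+o(1).
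\]
The expectations on the right add up to at most $U(T)$. We sum over $x$ and let $\rho\uparrow1$, and then $\theta,\eps\downarrow0$. This gives $\sum_xe^{j_x}\le2$, and \eqref{Jnec} follows.
\end{proof}

\begin{remark}\label{rem_BBC}
Lemmas \ref{lem_sep} and \ref{lem_half} and Proposition \ref{prop_B} use (P2) and (P3), but not (P1). They therefore apply to the sign and the age of the excursions of a diffusion. Consider
\[
dY_t=\varphi(Y_t)\,dW_t,\qquad Y_0=0,\qquad\varphi(y)=(y^+)^{\beta_1}+(y^-)^{\beta_2},\qquad0<\beta_1<\beta_2<\tfrac12.
\]
From every starting point, the solutions that spend no time at $0$ are unique in law \cite{EnSc}, so they are Markov with respect to the underlying filtration. Their excursions satisfy (P2) and (P3), with $\drift=0$. By scaling, the tails for the two signs are $\bPi_i(a)=c_ia^{-\alpha_i}$, where $\alpha_i=1/(2-2\beta_i)$. Since $\alpha_1<\alpha_2$, the integral in \eqref{B} converges for $i=1$. Hence none of these solutions is strong, and by the Yamada--Watanabe theorem pathwise uniqueness fails among them.

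For $\beta_1=\beta_2$ pathwise uniqueness is the main theorem of \cite{BBC}. Problem 1 of that paper asks whether it extends to all bounded coefficients $\varphi$ that are smooth off their zero set and have $\varphi^{-2}$ locally integrable. Pathwise uniqueness is a local property, so we may modify our $\varphi$ outside $[-1,1]$ to make it bounded. The answer is thus negative even for nonnegative coefficients.
\end{remark}

\section{Pathwise uniqueness for the thinning equation}\label{sec_suf}

\subsection{Two solutions with the same noise}

In this subsection $\xi$ and $\xi'$ are two solutions of the thinning equation on the same filtered space, with the same $N$. Primes now refer to the second solution. For $x,y\in K$ and $\delta,\theta>0$ put
\[
k_{xy}(\delta,\theta)=
\begin{cases}
e^{-J_x(\delta,\theta)}&\text{if }y=x,\\[1mm]
\bPi_y(\delta+\theta)/\bPi_y(\delta)&\text{if }y\ne x.
\end{cases}
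\]
The next lemma shows that thinning attains the survival bound used in Lemma \ref{lem_upper}.

\begin{lemma}\label{lem_joint}
For all $x,y\in K$ and all optional processes $H\ge0$ and $\theta>0$,
\begin{equation}\label{joint}
\E\sum_{g\in G_x}H_g\one_{\{X_g'=y\}}\one_{\{(\Gamma\cup\Gamma')\cap(g,g+\theta_g]=\emptyset\}}
=\E\int_0^\infty H_t\one_{\{X_t'=y\}}\,\bPi_x(\theta_t)\,k_{xy}(a_t',\theta_t)\,dA_t.
\end{equation}
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $H$ is bounded and vanishes unless $t\le n$, $X_t'=y$ and $a_t',\theta_t\in[1/n,n]$. Let $s<1/n$, and suppose that both sojourns are still running at the stopping time $g+s$. They both last beyond $g+\theta_g$ if and only if $N$ has no atom in the union of two regions determined at time $g+s$. If $y\ne x$ the regions are disjoint. If $y=x$ their union has measure $\int_s^{\theta_g}\lambda_x(w)\vee\lambda_x(w+a_g')\,dw$. In both cases the left side of \eqref{joint} equals
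\[
\E\sum_{g\in G_x}H_g\,\frac{\one_{\{\zeta_g>s\}}}{\bPi_x(s)}\,\one_{\{\Gamma'\cap(g,g+s]=\emptyset\}}\,\bPi_x(\theta_g)\,\frac{k_{xy}(a_g',\theta_g)}{k_{xy}(a_g',s)}.
\]
By (P1) at time $g+s$, we may replace $\one_{\{\zeta_g>s\}}/\bPi_x(s)$ by $\one_{\{\zeta_g>1\}}/\bPi_x(1)$. The sum then has at most $n+1$ nonzero terms, which are bounded uniformly in $s$. As $s\downarrow0$, both $k_{xy}(a_g',s)$ and the indicator involving $\Gamma'$ tend to $1$. By (P3) the limit is the right side of \eqref{joint}.
\end{proof}

The main difficulty is to rule out that one solution starts a sojourn while the other one keeps returning to $o$. This is where the balance condition is used.

\begin{lemma}\label{lem_chase}
Assume \eqref{B}, and let $x\in K$ and $\eta>0$ be such that $J_x^\eta<\infty$. Then almost surely $G_x\cap\Gamma'\cap[0,\eta]\subset G_x'$.
\end{lemma}

\begin{proof}
Call $g$ \emph{bad} if it belongs to $G_x\cap\Gamma'\cap[0,\eta]$ but not to $G_x'$. For every $s>0$, it is known at time $g+s$ whether $g$ is bad. By (P1) and (P3) there is a constant $c\in[0,U(\eta)]$ such that
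\begin{equation}\label{bad}
\E\,\#\{g\text{ bad}:\zeta_g>u\}=c\,\bPi_x(u),\qquad u>0.
\end{equation}
We must prove that $c=0$. Let $\Lambda$ be the union of the sojourns with a bad starting time. It is optional, being the increasing limit as $s\downarrow0$ of the unions of the intervals $[g+s,g+\zeta_g)$. Define a measure on $(0,\infty)$ by
\[
\nu(C)=\E\int_0^\infty\one_\Lambda(t)\,\one_C(a_t)\,dA_t'.
\]

\emph{An integral inequality.} We split the bad times counted in \eqref{bad} according to the position of $\xi'$ at time $g+u$. Since $g\in\Gamma'$, there are three cases.
\begin{itemize}
\item[(a)] $g+u\in\Gamma'$. By Remark \ref{rem_B} we have $\drift=0$, so $\Gamma'$ is Lebesgue null. This case contributes nothing, for almost every $u$.
\item[(b)] $\xi'$ is in a sojourn that started at $g$. Its state $y$ differs from $x$, because $g$ is bad. The two sojourns are ended by independent parts of $N$. Conditioning at time $g+s$, where $s<u$, we bound the contribution of $y$ by $c\,\bPi_x(u)\bPi_y(u)/\bPi_y(s)$. This tends to $0$ as $s\downarrow0$.
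\item[(c)] $\xi'$ is in a sojourn in some state $y$ that started in $(g,g+u)$. Apply Lemma \ref{lem_joint} with the two solutions exchanged, with $H_t=\one_\Lambda(t)\one_{\{a_t<u\}}$, and with $\theta_t=u-a_t$ where $H_t\ne0$. The contribution of $y$ is
\[
\int_{(0,u)}\bPi_y(u-v)\,k_{yx}(v,u-v)\,\nu(dv).
\]
\end{itemize}
For $u=\eta$ and $y=x$ the contribution (c) is at least $\bPi_x(\eta)e^{-J_x^\eta}\nu((0,\eta))$. Hence $\nu((0,\eta))\le c\,e^{J_x^\eta}<\infty$. Adding the three cases, we also obtain, for almost every $u>0$,
\begin{equation}\label{volterra}
c\,\bPi_x(u)\le\int_{(0,u)}\bPi_x(u-v)\,\nu(dv)+\bPi_x(u)\int_{(0,u)}\sum_{y\ne x}\bPi_y(u-v)\,\frac{\nu(dv)}{\bPi_x(v)}.
\end{equation}

\emph{A test function.} Fix $\eps<\eta$ and $n\ge1$, and set
\[
h(z)=\min\Big(n,\frac1{m(z)}\Big)\one_{\{z\le\eps\}},\qquad
\psi(u)=\frac1{\bPi_x(u)}\int_{(u,\infty]}h\,d\Pi_x.
\]
The function $h$ is nonincreasing, and $\psi(u)$ is its average over $(u,\infty]$. Hence $\psi$ is nonincreasing, and it vanishes on $[\eps,\infty)$. The number
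\[
I_n=\int_0^\infty\psi(u)\bPi_x(u)\,du=\int_{(0,\eps]}z\,h(z)\,\Pi_x(dz)
\]
is finite, and it tends to infinity with $n$ by \eqref{B}.

Multiply \eqref{volterra} by $\psi(u)$ and integrate in $u$. The left side becomes $c\,I_n$. Since $\psi(u)\le\psi(u-v)$, the first term on the right gives at most $\nu((0,\eps))\,I_n$. By Fubini's theorem and the inequality $hm\le1$, the second term gives
\[
\int_{(0,\eps)}\frac{\nu(dv)}{\bPi_x(v)}\int_{(v,\eps]}\Pi_x(dz)\,h(z)\int_v^z\sum_{y\ne x}\bPi_y(u-v)\,du\ \le\ \nu((0,\eps)).
\]
Thus $c\le(1+1/I_n)\,\nu((0,\eps))$. Let $n\to\infty$ and then $\eps\downarrow0$. Since $\nu$ is finite on $(0,\eta)$, we get $c=0$.
\end{proof}

\subsection{The strong solution and the exact criterion}

\begin{theorem}\label{thm_suf}
Assume Hypothesis \ref{hyp} and \eqref{B}, and suppose that
\begin{equation}\label{Jsuf}
\sum_{x\in K}e^{J_x^\eta}\le2\qquad\text{for some }\eta>0.
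\end{equation}
Then pathwise uniqueness holds for the thinning equation, and it has a strong solution. In particular the semi-Markov process is driven by a noise.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $\xi,\xi'$ be two solutions with the same $N$. Choose $j_x\ge J_x^\eta$ such that $\sum_xe^{j_x}=2$, and fix $T\in(0,\eta]$.

By \eqref{thinning}, two sojourns in the same state that start together also end together. Lemma \ref{lem_chase} therefore shows that, almost surely,
\[
\{X_T=x,\ L\in\Gamma'\}=\{X_T=X_T'=x,\ L=L'\}=\{X_T'=x,\ L'\in\Gamma\}.
\]
On this event $R_T^x=(R_T^x)'$. By \eqref{lastexit}, the expectation of $R_T^x$ over it is
\[
p:=\E\int_0^T\one_{\{X_t'=o\}}\,dA_t=\E\int_0^T\one_{\{X_t=o\}}\,dA_t',
\]
which does not depend on $x$.

On $\{X_T=X_T'=x,\ L'<L\}$ the minimum of $R_T^x$ and $(R_T^x)'$ is $R_T^x$. Lemma \ref{lem_joint}, with $\theta_t=T-t$ and $H_t=1/\bPi_x(T-t)$ for $t<T$, gives
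\[
\E[R_T^x;\,X_T'=x,\ L'<L]=\E\int_0^T\one_{\{X_t'=x\}}e^{-J_x(a_t',T-t)}\,dA_t\ge e^{-j_x}\,\E\int_0^T\one_{\{X_t'=x\}}\,dA_t.
\]
The same holds with the two solutions exchanged. Adding the three cases, we obtain
\[
e^{j_x}\,\E\big[R_T^x\wedge(R_T^x)'\big]\ge\E\int_0^T\one_{\{X_t'=x\}}\,dA_t+\E\int_0^T\one_{\{X_t=x\}}\,dA_t'+e^{j_x}p.
\]
Summation over $x$ yields
\[
\sum_xe^{j_x}\,\E\big[R_T^x\wedge(R_T^x)'\big]\ge2\big(U(T)-p\big)+2p=\sum_xe^{j_x}\,U(T).
\]
Both $R_T^x$ and $(R_T^x)'$ have mean $U(T)$, so they are almost surely equal. By right continuity, $R^x=(R^x)'$ on $[0,\eta]$ for all $x$. Hence $X=X'$, and so $\xi=\xi'$, on $[0,\eta]$.

By \eqref{thinning}, the two solutions remain equal until their first visit to $o$ after $\eta$. By the strong Markov property, the processes shifted to this stopping time are again two solutions with the same noise. Iterating, we get $\xi=\xi'$ on $[0,\infty)$.

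\emph{Existence.} A solution on some filtered space is obtained by the usual inverse thinning, as in \cite{BrMa}. Start from $\xi$ in its natural filtration. To each jump from $(x,a)$ at time $t$ attach an atom $(t,x,z)$, with $z$ drawn independently and uniformly in $(0,\lambda_x(a)]$. Add the atoms of an independent Poisson measure that lie outside the region $\{(t,x,z):X_{t-}=x,\ z\le\lambda(\xi_{t-})\}$, where $X_{t-}$ is the state of $\xi_{t-}$. Call $N$ the resulting measure. Given $\xi$, the law of $N$ up to time $t$ depends only on $\xi$ up to time $t$. Hence $\xi$ is a realization in the filtration of $(\xi,N)$. In this filtration $N$ has compensator $dt\,dz$ for each $x$, so it is a Poisson measure by \cite[II.4.8]{JaSh}, and \eqref{thinning} holds.

We conclude by the Yamada--Watanabe argument, see \cite{Kur}. Let $\xi'$ be a copy of $\xi$ that is conditionally independent of it given $N$. Since $N$ is a Poisson measure in the filtration of $(\xi,N)$, the conditional law of $\xi|_{[0,t]}$ given $N$ depends only on $N$ up to time $t$, and the same holds for $\xi'$. It follows that the filtrations of $(\xi,N)$ and of $(\xi',N)$ are immersed in that of $(\xi,\xi',N)$. Both processes are thus solutions in the latter filtration, and pathwise uniqueness gives $\xi=\xi'$. The conditional law of $\xi|_{[0,t]}$ is therefore a Dirac mass, and $\xi$ is adapted to the filtration of $N$.
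\end{proof}

\begin{corollary}\label{cor_exact}
Assume Hypothesis \ref{hyp} and one of the following conditions:
\begin{itemize}
\item[\rm(a)] every $\lambda_x$ is nonincreasing on some interval $(0,a_0)$, so that $J_x=0$;
\item[\rm(b)] the limits $J_x$ exist in $[0,\infty]$, and $\sum_xe^{J_x}\ne2$.
\end{itemize}
Then the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] the process is driven by a noise up to a change of probability;
\item[\rm(ii)] the process is driven by a noise;
\item[\rm(iii)] the thinning equation has a pathwise unique strong solution;
\item[\rm(iv)] condition \eqref{B} holds and $\sum_xe^{J_x}\le2$.
\end{itemize}
In case {\rm(a)}, statement {\rm(iv)} means that \eqref{B} holds and $|K|\le2$. In case {\rm(b)} it means that $K=\{x\}$, $\drift=0$ and $J_x<\log2$.
\end{corollary}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate, and (i)$\Rightarrow$(iv) is Theorem \ref{thm_nec}. In case (a) we have $J_x^\eta=0$ for small $\eta$, and in case (b) we have $J_x^\eta\downarrow J_x$. In both cases (iv) implies \eqref{Jsuf}, and Theorem \ref{thm_suf} gives (iii). The last assertion uses Remark \ref{rem_B}.
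\end{proof}

We close the section with two examples, one for each condition.

\begin{example}
Let $K=\{1,2\}$, $\drift=0$ and $\lambda_i(a)=\alpha_i/a$, with $0<\alpha_1\le\alpha_2<1$. Then $m(a)\asymp a^{1-\alpha_2}$ near zero, and \eqref{B} amounts to $\int_0^1a^{\alpha_2-\alpha_1-1}da=\infty$. The process is driven by a noise if and only if $\alpha_1=\alpha_2$, whatever the weights $c_1,c_2$. The case $\alpha_1=\alpha_2=1/2$, $c_1=c_2$ describes the sign and the age of the Brownian excursions. Thus Az\'ema's martingale is a strong solution of an equation driven by a Poisson measure.

The boundary lies at a logarithmic correction. Suppose that $\bPi_2(a)=a^{-\alpha}$ and $\bPi_1(a)=a^{-\alpha}(\log(1/a))^{-\gamma}$ near zero, with $0<\alpha<1$ and $\gamma\ge0$. Both rates decrease near zero, and the process is driven by a noise if and only if $\gamma\le1$.
\end{example}

\begin{example}
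Take one state and $\drift=0$. For $c\ge0$ and $k\ge1$ let
\[
I_k=[e^{-k},e^{-k}+e^{-2k}],\qquad\lambda(a)=\frac1{2a}+\sum_{k\ge1}\frac ck\,e^{2k}\,\one_{I_k}(a).
\]
Then $\bPi(a)\asymp a^{-1/2}(\log(1/a))^c$ near zero, so Hypothesis \ref{hyp} holds. We claim that $J=c\log2$.

Write $\delta=e^{-n}$, with $n$ real. The term $1/(2a)$ is decreasing, and $I_k-\delta$ misses $(0,\infty)$ if $k\ge n+1$. Hence
\[
J(\delta,1)\le\sum_{k<n+1}\frac ck\min(1,e^{2k-n})\longrightarrow c\log2.
\]
If $n/2<k<n-2$, the interval $I_k-\delta$ lies strictly between $I_{k+1}$ and $I_k$, and $\lambda\le e^k$ on it. Hence
\[
J(\delta,1)\ge\sum_{n/2<k<n-2}\Big(\frac ck-e^{-k}\Big)\longrightarrow c\log2.
\]
For $c<1$ the thinning equation has a pathwise unique strong solution. For $c>1$ no Wiener--Poisson noise drives this age process, even after an equivalent change of probability. The order of magnitude of the tail is not the cause: with $\bPi(a)=a^{-1/2}(\log(1/a))^c$ near zero the rate is decreasing there, and the process is driven by a noise for every $c$.
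\end{example}

\section{Optimal control: weak and strong formulations}\label{sec_con}

We now formulate the controlled dynamics as in \cite{BaCo}, by a change of probability. The costs play no role in what follows.

\begin{hypothesis}\label{hyp_con}
We are given a horizon $T>0$, a measurable action space $\mathsf U$, a constant $C>1$ and a measurable function $r:[0,T]\times S\times\mathsf U\to[1/C,C]$ such that $|r(t,s,u)-1|\,\lambda(s)\le C$ for all $(t,s,u)$.
\end{hypothesis}

Let $\xi$ be a realization on $[0,T]$ on some space $(\Omega,\G,\Q)$, and let $u$ be a predictable process with values in $\mathsf U$. Put $r_t=r(t,\xi_{t-},u_t)$, and define
\begin{equation}\label{girsanov}
\frac{d\Q^u}{d\Q}=\exp\Big(\int_0^T(1-r_t)\lambda(\xi_t)\,dt\Big)\prod_{t\le T:\ \xi_t\ne\xi_{t-}}r_t.
\end{equation}
This is the stochastic exponential of a martingale with integrable variation and bounded predictable bracket, whose jumps lie in $[1/C-1,C-1]$. Hence $\Q^u$ is a probability equivalent to $\Q$. Under $\Q^u$ the jumps of $\xi$ have intensity $r_t\lambda(\xi_{t-})$.

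We call $(\xi,u)$ a \emph{strong controlled system} if $(\mathcal G_t)_{t\le T}$ is a Wiener--Poisson filtration under $\Q^u$. The state and the control are then nonanticipating functions of a noise. A \emph{feedback control} is a predictable functional of the path of $\xi$; these are the admissible controls of \cite{BaCo}.

\begin{theorem}\label{thm_con}
Assume Hypotheses \ref{hyp} and \ref{hyp_con}.
\begin{itemize}
\item[\rm(i)] If \eqref{B} or \eqref{Jnec} fails, there is no strong controlled system.
\item[\rm(ii)] If \eqref{B} and \eqref{Jsuf} hold, then for every feedback control there is a strong controlled system using that control.
\end{itemize}
Under either assumption of Corollary \ref{cor_exact}, one of these two alternatives applies.
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm_nec} with $\P=\Q^u$.

For (ii), Theorem \ref{thm_suf} gives a nonanticipating map $\Phi$ such that $\xi=\Phi(N)$ solves the thinning equation. The feedback control and the process $r_t$ become predictable functionals of $N$. On $\mathsf E=K\times(0,\infty)$ set $\beta_t(N;x,z)=r_t$ if $X_{t-}=x$ and $z\le\lambda(\xi_{t-})$, and $\beta_t(N;x,z)=1$ otherwise. Choose a version of $\beta$ that is predictable for the uncompleted canonical filtration and satisfies everywhere
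\[
1/C\le\beta\le C,\qquad\int_{\mathsf E}|\beta_t(\cdot\,;e)-1|\,de\le C.
\]
Under a probability $\P$, let $M$ be a Poisson measure on $(0,T]\times\mathsf E\times(0,C]$ with intensity $dt\,de\,dw$, and let $\G$ be its filtration. We solve
\[
\hat N(dt,de)=M\big(dt,de,(0,\beta_t(\hat N;e)]\big)
\]
by successive corrections. Start from $N^0=M(\cdot\times(0,1])$. At the first atom $(t,e,w)$ of $M$ with $w$ between $1$ and $\beta_t(N^0;e)$, add or delete the point $(t,e)$ accordingly. Continue after time $t$ with the corrected measure. The corrections occur with intensity at most $C$, so there are finitely many of them. The resulting measure $\hat N$ is adapted to $\G$, with compensator $\beta_t(\hat N;e)\,dt\,de$.

Define
\[
\frac{d\Q}{d\P}=\exp\Big(\int_0^T\!\!\int_{\mathsf E}\big(\beta_t(\hat N;e)-1\big)\,de\,dt\Big)\prod_{(t,e)\in\hat N}\frac1{\beta_t(\hat N;e)}.
\]
As for \eqref{girsanov}, this is a positive probability density. By Girsanov's theorem, $\hat N$ is a $\G$-Poisson measure with intensity $dt\,de$ under $\Q$. Hence $\xi=\Phi(\hat N)$ is a realization on $(\G,\Q)$, and it satisfies \eqref{thinning} with $\hat N$. By the definition of $\beta$, the density $d\P/d\Q$ is the right side of \eqref{girsanov}. Thus $\Q^u=\P$, and the system is strong.
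\end{proof}

\begin{remark}
In case (ii) the compensated jump measure of $\xi$ is a stochastic integral with respect to a compensated Poisson measure. A BSDE driven by $\xi$, of the type introduced in \cite{BaCo}, can then be rewritten as an equation driven by that Poisson measure. In case (i) the controlled laws $\Q^u$ are still well defined, but none of them can be produced by a Wiener--Poisson noise. The formulation by change of probability is then indispensable.
\end{remark}

\bigskip
\end{document}
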